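\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F_c(\mathbb R)}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Med}{Med}

\title{A short proof that 1-medians and support medians\\ of fuzzy data coincide}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A median of a fuzzy random number can be defined globally, by minimizing an expected $L^1$-distance, or level by level, through the support function. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an proved that both definitions select the same fuzzy numbers. We give a short, self-contained proof of their theorem. Its key point is that the mean absolute error at a level inherits the one-sided continuity of support functions, so an inequality between two such errors that holds at almost every level holds at every level. The argument also proves that medians exist, and it extends to fuzzy random numbers without a first moment.
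\end{abstract}

\section{Introduction}

Outside the real line there is usually no canonical order from which to read off a median. Statistical depth supplies a substitute: points are ranked by centrality and the deepest ones play the role of medians. See \cite{Tukey,ZuoSerfling} for multivariate data and \cite{GNT22} for fuzzy data. An older substitute, valid in any metric space, is to minimize the expected distance to the data \cite{Frechet}. In either case one would like an explicit description of the solutions.

For fuzzy random numbers, Grzegorzewski \cite{Grz} obtained a median from the extension principle. Sinova et al.\ \cite{Sinova} considered the minimizers of the expected $\rho_1$-distance, called 1-medians, and proposed to build one from the medians of the endpoints of each level. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT25} determined all the minimizers. Their main result, Theorem 4.2, says that these are the support medians, that is, the fuzzy numbers whose endpoints are medians at every level. (Numbering and comparisons refer to the arXiv version of \cite{GNT25}.)

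The proof in \cite{GNT25} takes one inclusion, and the existence of a support median, from \cite{Sinova}. Fubini's theorem then shows that a 1-median has median endpoints at almost every level. Most of the work goes into the remaining levels, which are handled by four limit arguments for tail probabilities, one for each tail at a positive level and one for each tail at level zero. The same authors later used Fatou's lemma on the two tails to show that any dense set of levels determines the fuzzy Tukey depth \cite[proof of Theorem 3.3, Step 1]{GNT26}, and that fact can also serve for this step.

We keep from \cite{Sinova,GNT25} the comparison with a levelwise median through Fubini's theorem, and we simplify the rest in two ways. First, we pass to the limit in the mean absolute error, which is the function already being integrated. One use of dominated convergence then replaces all the limit arguments for tails. Second, we ask the comparison element to be a median only at almost every level. Such an element comes from monotonicity alone, so no existence theorem has to be imported. Pointwise minimization under the integral is also the known route to Wasserstein medians on the line, see \cite[Section 3.3]{FKL} and \cite[Section 4]{CCE}.

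Section \ref{prelim} fixes the notation and Section \ref{defs} recalls the two notions of median. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{discussion} closes with some comments.

\section{Preliminaries}\label{prelim}

The levels of a function $A:\R\to[0,1]$ are $A_\alpha=\{x:A(x)\ge\alpha\}$ for $\alpha\in(0,1]$, together with the closure $A_0$ of $\{x:A(x)>0\}$. We call $A$ a \emph{fuzzy number}, and write $A\in\Fc$, if all its levels are non-empty compact intervals. The indicator function of a set $K$ is $\I_K$. The \emph{support function} of $A$ is defined on $T=\{-1,1\}\times[0,1]$ by
\[
s_A(1,\alpha)=\sup A_\alpha,\qquad s_A(-1,\alpha)=-\inf A_\alpha .
\]
It satisfies $|s_A|\le\|A_0\|$, where $\|A_0\|=\max_{x\in A_0}|x|$.

Let us call $f:T\to\R$ \emph{regular} if, for $u=\pm1$, the function $f(u,\cdot)$ is left-continuous on $(0,1]$ and right-continuous at $0$. Support functions are regular, because the levels are nested intervals, $A_\alpha=\bigcap_{\beta<\alpha}A_\beta$ for $\alpha>0$, and $A_0$ is the closure of $\bigcup_{\beta>0}A_\beta$.

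\subsection{The $\rho_1$ metric}

Let $\mu$ be the product of the uniform probability on $\{-1,1\}$ and Lebesgue measure on $[0,1]$. The abbreviation a.e.\ always refers to $\mu$. The $\rho_1$-distance \cite{DK} between $A,B\in\Fc$ is
\[
\rho_1(A,B)=\int_T|s_A-s_B|\,d\mu .
\]

\subsection{Fuzzy random variables}

Fix a probability space $(\Omega,\mathcal A,\PP)$. A map $\X:\Omega\to\Fc$ is a \emph{fuzzy random number} \cite{PR} if $\{\X_\alpha\cap K\ne\emptyset\}\in\mathcal A$ for each $\alpha\in[0,1]$ and each compact interval $K$. These maps form the class $L^0[\Fc]$, and those with $\E\|\X_0\|<\infty$ form $L^1[\Fc]$.

We write $s_\X(u,\alpha)$ for the map $\omega\mapsto s_{\X(\omega)}(u,\alpha)$. It is a random variable, since $s_\X(u,\alpha)\ge t$ exactly when $\X_\alpha$ meets $u\cdot[t,t+n]$ for some $n\in\mathbb N$. By regularity, $s_\X(u,\alpha)=\lim_n s_\X(u,\lfloor n\alpha\rfloor/n)$, so $s_\X$ is jointly measurable on $T\times\Omega$.

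\subsection{Medians of real random variables}

A number $t$ is a median of a real random variable $X$ if $\PP(X\le t)\ge1/2$ and $\PP(X\ge t)\ge1/2$. The medians form the non-empty interval
\[
\Med(X)=\big[\min\{t:\PP(X\le t)\ge1/2\},\ \max\{t:\PP(X\ge t)\ge1/2\}\big],
\]
whose midpoint is denoted by $\med(X)$. Neither endpoint decreases when $X$ increases. Hence
\begin{equation}\label{mono}
X\le Y\quad\Longrightarrow\quad\med(X)\le\med(Y).
\end{equation}

\section{Definition of 1-medians and support medians}\label{defs}

The first notion, from \cite{Sinova}, is global.

\begin{definition}
A \emph{1-median} of $\X\in L^1[\Fc]$ is a minimizer of $A\mapsto\E[\rho_1(A,\X)]$ over $\Fc$. We write $\Med_1(\X)$ for the set of 1-medians.
\end{definition}

Equivalently, the 1-medians are the deepest points for the depth $D_1(A;\X)=(1+\E[\rho_1(A,\X)])^{-1}$ of \cite{GNT24}. The second notion, from \cite{GNT25}, imposes one condition on each endpoint of each level.

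\begin{definition}
A \emph{support median} of $\X\in L^0[\Fc]$ is an $A\in\Fc$ such that $s_A(u,\alpha)\in\Med(s_\X(u,\alpha))$ for every $(u,\alpha)\in T$. We write $\Med_s(\X)$ for the set of support medians.
\end{definition}

\section{Main results}\label{main}

The following is \cite[Theorem 4.2]{GNT25}, with existence included in the conclusion.

\begin{theorem}\label{thm}
If $\X\in L^1[\Fc]$, then $\Med_1(\X)=\Med_s(\X)\ne\emptyset$.
\end{theorem}

Integrability is needed only to make the objective finite. As is usual for medians in normed spaces \cite{Kemperman}, it can be dropped after subtracting the distance to the origin. The same proof then gives the next statement.

\begin{proposition}\label{prop}
If $\X\in L^0[\Fc]$, then $\Med_s(\X)$ is non-empty and equals the set of minimizers over $\Fc$ of
\[
A\mapsto\E\big[\rho_1(A,\X)-\rho_1(\I_{\{0\}},\X)\big].
\]
\end{proposition}

There is a reason to prove existence instead of quoting it. The median of Sinova et al., in the form used in \cite[Section 3]{GNT25}, is a fuzzy number whose support function equals $\med(s_\X(u,\alpha))$ at every point of $T$. The next example shows that this formula may need an adjustment at exceptional levels.

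\begin{example}\label{ex}
Take $\Omega=(0,1)$ with Lebesgue measure and $\X(\omega)=\I_{\{0\}}+\omega\,\I_{(0,2]}$. The level $\X_\alpha(\omega)$ is $[0,2]$ if $\alpha\le\omega$ and $\{0\}$ otherwise. So $s_\X(-1,\alpha)=0$, while $s_\X(1,\alpha)$ equals $2$ with probability $1-\alpha$ and $0$ with probability $\alpha$. Therefore
\[
\Med(s_\X(1,\alpha))=
\begin{cases}
\{2\}&\text{if }\alpha<1/2,\\
[0,2]&\text{if }\alpha=1/2,\\
\{0\}&\text{if }\alpha>1/2.
\end{cases}
\]
The midpoint is not left-continuous at $\alpha=1/2$, so it does not define a support function. Left-continuity forces the value $2$ at that level, and the only support median is $\I_{\{0\}}+\frac12\I_{(0,2]}$.
\end{example}

\section{Proofs}\label{proofs}

We use two lemmas. The first is the classical variational property of the median (see, e.g., \cite{DeGroot}), given with its usual proof.

\begin{lemma}\label{scalar}
The medians of a real random variable $X$ are the minimizers of $\varphi(t)=\E[|X-t|-|X|]$. In particular, if $X$ is integrable, they are the minimizers of $t\mapsto\E|X-t|$.
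\end{lemma}

\begin{proof}
The function $\varphi$ is finite and convex. The difference quotients of $t\mapsto|X-t|$ are bounded by $1$, so one-sided derivatives can be taken under the expectation:
\[
\varphi'_-(t)=1-2\PP(X\ge t),\qquad\varphi'_+(t)=2\PP(X\le t)-1 .
\]
Thus the condition for a minimum, $\varphi'_-(t)\le0\le\varphi'_+(t)$, says exactly that $t$ is a median.
\end{proof}

The second lemma provides the comparison element. It applies the standard passage from nested sets to a fuzzy set \cite{NR} to the intervals proposed in \cite{Sinova}.

\begin{lemma}\label{comparison}
For every $\X\in L^0[\Fc]$ there is an $M\in\Fc$ such that $s_M(u,\alpha)\in\Med(s_\X(u,\alpha))$ for a.e.\ $(u,\alpha)\in T$.
\end{lemma}

\begin{proof}
Put $l(\alpha)=\med(\inf\X_\alpha)$ and $r(\alpha)=\med(\sup\X_\alpha)$ for $\alpha\in[0,1]$. By \eqref{mono}, the intervals $J_\alpha=[l(\alpha),r(\alpha)]$ are non-empty and shrink as $\alpha$ grows. Define $M(x)=\sup\{\beta:x\in J_\beta\}$, with $\sup\emptyset=0$. Then
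\[
M_\alpha=\bigcap_{\beta<\alpha}J_\beta=[l(\alpha-),r(\alpha-)]\qquad\text{for }\alpha\in(0,1],
\]
and $M_0$ is the closure of the union of these nested subintervals of $J_0$. Hence $M\in\Fc$. The monotone functions $l$ and $r$ have at most countably many discontinuities. At every other $\alpha>0$, the number $s_M(1,\alpha)=r(\alpha)$ is a median of $\sup\X_\alpha$, and $s_M(-1,\alpha)=-l(\alpha)$ is a median of $-\inf\X_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
For $A\in\Fc$, consider the mean absolute error
\[
f_A(u,\alpha)=\E|s_\X(u,\alpha)-s_A(u,\alpha)|,\qquad(u,\alpha)\in T.
\]
The function $|s_\X-s_A|$ is regular for each $\omega$ and is dominated by the integrable variable $\|\X_0\|+\|A_0\|$. So $f_A$ is bounded and, by dominated convergence, regular. Fubini's theorem gives $\E[\rho_1(A,\X)]=\int_Tf_A\,d\mu$, whence
\begin{equation}\label{global}
A\in\Med_1(\X)\iff\int_Tf_A\,d\mu\le\int_Tf_B\,d\mu\quad\text{for all }B\in\Fc .
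\end{equation}
For fixed $(u,\alpha)$, every real $t$ is a value $s_B(u,\alpha)$, namely for $B=\I_{\{ut\}}$. So Lemma \ref{scalar} gives
\begin{equation}\label{local}
A\in\Med_s(\X)\iff f_A\le f_B\text{ on }T\quad\text{for all }B\in\Fc .
\end{equation}
Integrating, we get $\Med_s(\X)\subseteq\Med_1(\X)$.

Now take $M$ from Lemma \ref{comparison}. By Lemma \ref{scalar}, $f_M\le f_B$ a.e.\ for every $B$, so $M\in\Med_1(\X)$ by \eqref{global}. If $A$ is any 1-median, then $f_A-f_M$ is non-negative a.e.\ and has integral zero. Hence, for every $B\in\Fc$,
\[
f_A=f_M\le f_B\quad\text{a.e.}
\]
A regular function that is positive at one point is positive on a non-degenerate interval of levels, which has positive measure. Since $f_A-f_B$ is regular, $f_A\le f_B$ holds on all of $T$. By \eqref{local}, $A\in\Med_s(\X)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Use instead $f_A=\E[|s_\X-s_A|-|s_\X|]$. The expression under the expectation is regular for each $\omega$, and its absolute value is at most the constant $\|A_0\|$. So $f_A$ is again bounded and regular, and by Fubini's theorem $\int_Tf_A\,d\mu$ is the objective in the statement. Lemma \ref{comparison} and the first assertion of Lemma \ref{scalar} need no integrability. The preceding proof therefore applies from \eqref{global} onwards, with $\Med_1(\X)$ read as the set of minimizers of this objective.
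\end{proof}

\section{Discussion}\label{discussion}

Equations \eqref{global} and \eqref{local} express both notions of median through one family of functions. A 1-median minimizes the integral of $f_A$, and a support median minimizes $f_A$ pointwise. The two problems agree because the family has an a.e.\ smallest member and consists of regular functions. Example \ref{ex} shows the advantage of working with these errors: they are always regular, whereas the levelwise midpoint median need not be.

It follows a posteriori that the fuzzy number $M$ of Lemma \ref{comparison} has median endpoints at every level, including the exceptional ones. It can therefore replace the midpoint formula wherever the existence of some support median is what is needed, as in the characterization of Tukey medians in \cite[Theorem 4.4]{GNT25}.

The essential use of dimension one is in Lemma \ref{comparison}, where two ordered numbers suffice to form a level. For fuzzy subsets of the plane, support medians can fail to exist \cite[Example 3.3]{GNT25}, so a description of the 1-medians there would need a different idea.

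\end{document}
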